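\documentclass[10pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eu}{\mathrm{e}}
\newcommand{\dif}{\,\mathrm{d}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\allowdisplaybreaks

\begin{document}
\title{Adaptive state observation from slip alone, without persistent excitation,\\ for rolling contact ODE-PDE systems\\ with Dahl-type friction and exponential pressure}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies joint state and friction estimation for semilinear hyperbolic rolling contact ODE-PDE systems. The existing adaptive observer needs two sets of boundary measurements, and is proved to converge under persistent excitation. Here, the second set and the excitation condition are both removed for undamped Dahl-type contacts with exponential or uniform pressure. Besides the earlier boundedness and detectability assumptions, the input must be uniformly continuous, and the contact forces observable from the slip. The key result is that two different friction coefficients can produce the same force history only if the slip tends to zero and vanishes infinitely often during every contact time. It yields an optimization-based observer whose state error always tends to zero. The convergence is exponential, and extends to the parameters, if no slip is of this exceptional kind. For persistent slips and bounded parameter sets, a finite data window suffices, the asymptotic error is at most proportional to the measurement noise, and all sufficiently close models are covered as well. The structural assumptions are verified for a single-track vehicle.
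\end{abstract}

\section{Introduction}

In a rolling contact, friction forces are generated by material that deforms as it is carried through the contact patch. Models that resolve this process couple transport partial differential equations (PDEs) to the ordinary differential equations (ODEs) of a rigid body, and are well established for tires \citep{Canudas}. Their least certain ingredient is the friction coefficient, which depends on the road surface and has to be inferred online, together with the state.

An adaptive observer for such systems was developed by \citet{Source}. It uses two sets of signals acquired at the leading edge. The first, $Y_1$, is equivalent to the rigid relative velocity, or \emph{slip}. The second, $Y_2$, is a second Lagrangian derivative of the deformation, and supplies a linear regression for the friction parameters. Their main result (Theorem~3.2, with Theorem~3.3 for smooth data) states that the estimation error is bounded, and that it decays exponentially if the regressor is persistently exciting (PE). Without $Y_2$, friction is visible only through the contact force, which depends nonlinearly on the parameter and on the slip history. When the slip oscillates, contributions of opposite sign may cancel, and it is not evident that different coefficients must ever produce different forces.

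For distributed tire models, observers with fewer sensors appear in \citet{Passivity}, where the slip is measured, and in \citet{Inverse}, where a linear model is considered. Neither is adaptive. Friction adaptation from rigid body signals has been studied for lumped tire models, for instance by \citet{Grip} under a PE condition. For general nonlinear parametrizations, \citet{Tyukin} also impose PE conditions, whereas the moving horizon estimators of \citet{Schiller} and \citet{Muntwiler} provide error bounds for finite-dimensional systems when excitation is lacking. Identifiability results for analytic systems \citep{Sontag,Boulle} concern generic experiments, and do not decide whether the slip of a given trajectory is informative.

The present paper treats undamped Dahl-type contacts with exponential pressure, whose forces are observable from the slip. This class includes the vehicle example of \citet{Source}. Theorem~\ref{thm:blind} shows that a bounded, uniformly continuous slip separates any two friction coefficients, unless it both fades and has infinitely many zeros in every contact time. On this basis, for bounded trajectories with uniformly continuous input, and under detectability, Theorem~\ref{thm:main} improves the earlier result in three ways:
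\begin{enumerate}
\item[(a)] only $Y_1$ is measured;
\item[(b)] the state error tends to zero with no excitation condition, in a norm stronger than both of those used by \citet{Source};
\item[(c)] states and parameters converge exponentially under a condition that is implied by PE, and that can be met within one contact time.
\end{enumerate}
For persistent slips, Theorem~\ref{thm:robust} adds finite memory and robustness to noise, and extends the result to nearby models. The price is that the gradient law is replaced by a nonconvex least-squares problem. The identifier itself is assembled from known tools, and the new ingredient is Theorem~\ref{thm:blind}. Its proof combines a propagation law for the zeros of the slip, reminiscent of zero-counting arguments for delay equations \citep{MalletParet}, with a maximum principle and an analysis of minimal sets of the time shift.

\subsection*{Notation}
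Euclidean norms and the induced matrix norms are written $\norm{\cdot}$, and $|I|$ is the length of an interval $I$. The spaces $\mathcal{X}\triangleq\R^{n_X}\times L^2((0,1);\R^{n_z})$ and $\mathcal{W}\triangleq\R^{n_X}\times W^{1,\infty}((0,1);\R^{n_z})$ carry their product norms. Convergence in $\mathcal{W}$ implies convergence in $\mathcal{X}$ and in $\R^{n_X}\times H^1((0,1);\R^{n_z})$. A box is a product of closed, possibly unbounded, intervals. The positive constants $c$ and $C$ may change from line to line.

\section{Problem statement}
This section recalls the model of \citet{Source} and lists the hypotheses used in the sequel.

\subsection{The ODE-PDE system}
The lumped state $X(t)\in\R^{n_X}$ and the distributed state $z(\xi,t)\in\R^{n_z}$, $\xi\in(0,1)$, obey
\begin{subequations}\label{eq:sys}
\begin{align}
\dot X&=A_1X+G_1\bigl[\mathscr{K}_1z+\Theta\Sigma(v)\mathscr{K}_2z+h_1(v)\bigr],\\
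\partial_tz+\Lambda\partial_\xi z&=\Theta\Sigma(v)z+h_2(v),\qquad z(0,t)=0,\label{eq:pde}
\end{align}
\end{subequations}
where $v=A_2X+G_2U\in\R^{n_z}$ is the slip and $U$ is a known input. The matrix $\Lambda=\diag\{\lambda_1,\dots,\lambda_{n_z}\}$ is positive definite, and $\Theta=\diag\theta$ contains the unknown constant parameters $\theta_i>0$. The functions $\Sigma$, $h_1$, $h_2$ are locally Lipschitz, and $h_2$ is invertible. Finally,
\[
\mathscr{K}_1\zeta\triangleq\int_0^1K_1(\xi)\zeta(\xi)\dif\xi+K_2\zeta(1),\qquad
\mathscr{K}_2\zeta\triangleq\int_0^1K_3(\xi)\zeta(\xi)\dif\xi,
\]
with continuous matrix kernels $K_1$, $K_3$. The \emph{contact times} are $\tau_i\triangleq1/\lambda_i$, and $\tau\triangleq\max_i\tau_i$. The PDE has finite memory, in the following sense.

\begin{lemma}[Finite memory]\label{lem:transport}
Let the complex matrix $M(t)$ be piecewise continuous, let $h(t)$ be continuous, and let $z$ be a mild solution of $\partial_tz+\Lambda\partial_\xi z=M(t)z+h(t)$, $z(0,t)=0$, with initial condition (IC) in $L^2$. For $t\geq\tau$, the profile $z(\cdot,t)$ belongs to $W^{1,\infty}$ and depends only on the restriction of $(M,h)(t+\cdot)$ to $[-\tau,0]$. As a map from the supremum norm into $W^{1,\infty}$, this dependence is the same for all $t$, entire, and Lipschitz on bounded sets.
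\end{lemma}
\begin{proof}
The proof is given in Appendix~\ref{app:transport}.
\end{proof}

\subsection{Measurements and assumptions}
The only measurement used in this paper is
\[
Y_1(t)=\Lambda\partial_\xi z(0,t)=h_2\bigl(v(t)\bigr).
\]
It provides $v=h_2^{-1}(Y_1)$ and $y\triangleq v-G_2U=A_2X$. The first assumption collects the standing hypotheses of \citet{Source}.

\begin{assumption}[Boundedness and detectability]\label{ass:basic}
The input $U$ is continuous and bounded, the mild solution of~\eqref{eq:sys} is global and bounded in $\mathcal{X}$, and $(A_1,A_2)$ is detectable.
\end{assumption}

Accordingly, $L_1$ is fixed so that $\bar A_1\triangleq A_1+L_1A_2$ is Hurwitz, and $\sigma>0$ is any number such that $\bar A_1+\sigma I_{n_X}$ is still Hurwitz. Dispensing with $Y_2$ requires further structure: if $G_1=0$, for instance, $Y_1$ does not depend on $\theta$.

\begin{assumption}[Dahl-type contacts with exponential pressure]\label{ass:dahl}
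$K_2=K_3=0$, and
\[
h_2(v)=\bigl(\beta_i(v_i)\bigr)_{i=1}^{n_z},\qquad
\Sigma(v)=-\diag\bigl\{\rho_i(v_i)|\beta_i(v_i)|\bigr\},\qquad
K_1(\xi)=\diag\bigl\{p_i\eu^{-\chi_i\xi}\bigr\},
\]
where $s\beta_i(s)>0$ for $s\neq0$, $\rho_i$ is continuous and positive, $p_i>0$, and $\chi_i\in\R$.
\end{assumption}

\begin{assumption}[Force observability]\label{ass:force}
If $\dot x=A_1x+G_1\Delta$ and $A_2x=0$ on an interval of positive length, with $\Delta$ continuous, then $\Delta=0$ on that interval.
\end{assumption}

Assumption~\ref{ass:dahl} covers the distributed Dahl model and the LuGre model without bristle damping. Stribeck effects enter through $\rho_i$, and viscous friction through $h_1$. Uniform pressure corresponds to $\chi_i=0$. Assumption~\ref{ass:force} holds, in particular, if $A_2$ and $G_1$ are invertible.

\section{Adaptive observer design}
Section~\ref{sec:ident} determines which slips can conceal the friction coefficient. The identifier and the observer are then constructed in Sections~\ref{sec:law} and~\ref{sec:obs}.

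For $\vartheta\in\R^{n_z}$, let $z^\vartheta$ solve~\eqref{eq:pde} with $\diag\vartheta$ in place of $\Theta$, the measured slip, and zero IC. The corresponding force is
\[
f^\vartheta\triangleq\mathscr{K}_1z^\vartheta+(\diag\vartheta)\Sigma(v)\mathscr{K}_2z^\vartheta+h_1(v).
\]
By Lemma~\ref{lem:transport}, for $t\geq\tau$ the function $f^\vartheta$ is continuous, $z^\theta=z$, and $\dot X=A_1X+G_1f^\theta$.

\subsection{Identifiability of the friction parameters}\label{sec:ident}
Under Assumption~\ref{ass:dahl}, the contacts may be examined one at a time. Fix an index $i$ and two real numbers $\nu_1,\nu_2$, not necessarily distinct. Set $\ell\triangleq\tau_i$, $\kappa\triangleq\chi_i\lambda_i$, $q\triangleq\eu^{-\kappa\ell}$, and
\[
\Pi(r)\triangleq\int_r^\ell\eu^{-\kappa s}\dif s,\qquad
g(x)\triangleq\int_0^x\eu^{-\nu_1(x-s)-\nu_2s}\dif s.
\]
Then $g(0)=0$, $g'(0)=1$, $g(x)>0$ for $x>0$, and $(\nu_2-\nu_1)g(x)=\eu^{-\nu_1x}-\eu^{-\nu_2x}$. For a continuous scalar slip $u$, define
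\[
b\triangleq\beta_i(u),\quad a\triangleq\rho_i(u)|b|,\quad b_\ell(t)\triangleq b(t-\ell),\quad
\alpha(t,s)\triangleq\int_s^ta(r)\dif r,\quad\gamma(t)\triangleq g\bigl(\alpha(t,t-\ell)\bigr),
\]
together with
\begin{align*}
F(t)&\triangleq\int_{t-\ell}^t\Pi(t-s)\eu^{-\nu_2\alpha(t,s)}b(s)\dif s,&
w(t)&\triangleq\int_{t-\ell}^t\eu^{-\nu_2\alpha(t,s)}b(s)\dif s,\\
D(t)&\triangleq\int_{t-\ell}^t\Pi(t-s)g\bigl(\alpha(t,s)\bigr)b(s)\dif s,&
E(t)&\triangleq\int_{t-\ell}^tg\bigl(\alpha(t,s)\bigr)b(s)\dif s.
\end{align*}
Up to constant factors, $F$ is the elastic force, $w$ is the deflection at the trailing edge, and $D$ and $E$ are their divided differences with respect to the friction parameter. Indeed, for $u=v_i$, integration along characteristics gives $z_i^\vartheta(\xi,t)=\int_{t-\xi\ell}^t\eu^{-\vartheta_i\alpha(t,s)}b(s)\dif s$. Hence, by Fubini's theorem,
\begin{equation}\label{eq:divdiff}
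f_i^\theta(t)-f_i^\vartheta(t)=p_i\lambda_i(\vartheta_i-\theta_i)D(t),\qquad t\geq\tau,\quad(\nu_1,\nu_2)=(\theta_i,\vartheta_i).
\end{equation}
The four functions are of class $C^1$. Since $\Pi'=-\kappa\Pi-q$, $\Pi(\ell)=0$, and $g'(x)=-\nu_1g(x)+\eu^{-\nu_2x}$, they satisfy
\begin{subequations}\label{eq:odes}
\begin{align}
\dot F&=-(\kappa+\nu_2a)F-qw+\Pi(0)b,\label{eq:F}\\
\dot w&=-\nu_2aw+b-\eu^{-\nu_2\alpha(t,t-\ell)}b_\ell,\label{eq:w}\\
\dot D&=-(\kappa+\nu_1a)D+aF-qE,\label{eq:D}\\
\dot E&=-\nu_1aE+aw-\gamma b_\ell.\label{eq:E}
\end{align}
\end{subequations}

The slip $u$ is called \emph{blind} on an interval if $D=0$ there. Blindness is preserved by time shifts and by locally uniform limits. By~\eqref{eq:D}, it implies
\begin{equation}\label{eq:key}
aF=qE.
\end{equation}
Three lemmas prepare the description of blind slips.

\begin{lemma}[Propagation of zeros]\label{lem:zeros}
Let $u$ be blind on $[T,\infty)$, and let $t>T$.
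\begin{enumerate}
\item[(i)] If $u(t)=0$, then $E(t)=0$ and $u(t-\ell)=0$.
\item[(ii)] On $[t-\ell,t]$, either $u$ vanishes identically or it takes both signs.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Since $a(t)=0$,~\eqref{eq:key} gives $E(t)=0$. If $F(t)\neq0$, then $E=aF/q$ has a local extremum at $t$, because $a\geq0$. If $F(t)=0$, then $|E(s)|\leq Ca(s)|s-t|=o(|s-t|)$ as $s\to t$. In both cases $\dot E(t)=0$, and~\eqref{eq:E} reduces to $\gamma(t)b(t-\ell)=0$. If $\gamma(t)=0$, then $a=0$ on $[t-\ell,t]$. Thus $u(t-\ell)=0$ in any case.

(ii) The kernel $\Pi(t-s)g(\alpha(t,s))$ is positive at every $s\in(t-\ell,t)$ with $b(s)\neq0$. If $b$ does not take both signs, $D(t)=0$ therefore forces $b=0$ on $[t-\ell,t]$.
\end{proof}

From one contact time to the next, zeros can thus be lost but not gained. The next lemma says that a blind slip whose sign changes are confined to a periodic set of zeros cannot fade.

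\begin{lemma}\label{lem:nofade}
Let $u$ be bounded and uniformly continuous, blind on $[T,\infty)$, and not identically zero there. Suppose that there are $T'\geq T$ and a nonempty closed set $Z=Z+\ell\subset\R$ such that $u=0$ on $Z\cap[T',\infty)$, and $u$ does not take both signs on any interval contained in $[T',\infty)\setminus Z$. Then
\[
\liminf_{t\to\infty}\int_t^{t+2\ell}|b(s)|\dif s>0.
\]
\end{lemma}
\begin{proof}
The proof is given in Appendix~\ref{app:nofade}.
\end{proof}

In the opposite direction, a blind slip cannot persist. Let $(Su)(t)\triangleq u(t+\ell)$.

\begin{lemma}\label{lem:minimal}
Let $\mathcal{M}$ be a nonempty set of slips that are blind on $\R$. If $\mathcal{M}$ is compact for locally uniform convergence and $S\mathcal{M}=\mathcal{M}$, then $\mathcal{M}$ contains the zero function.
\end{lemma}
\begin{proof}
The proof is given in Appendix~\ref{app:minimal}.
\end{proof}

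\begin{theorem}[Blind slips]\label{thm:blind}
Suppose that Assumption~\ref{ass:dahl} holds. Let $u:[T-\ell,\infty)\to\R$ be bounded, uniformly continuous, and blind on $[T,\infty)$ for some $\nu_1,\nu_2\in\R$. Then $u(t)\to0$ as $t\to\infty$, and $u$ has infinitely many zeros in $[t-\ell,t]$ for every $t>T$.
\end{theorem}
\begin{proof}
Fix $t>T$. By Lemma~\ref{lem:zeros}, the compact sets
\[
Z_n\triangleq\{s\in[t-\ell,t]\mid u(s+n\ell)=0\},\qquad n=0,1,\dots,
\]
are nonempty and decreasing. Let $Z$ be the set of $s\in\R$ such that $u(s+n\ell)=0$ for all large integers $n$. Then $Z=Z+\ell$ and $Z\cap[t-\ell,t]=\bigcap_nZ_n$, so $Z$ is nonempty and closed. If a compact interval $I$ is disjoint from $Z$, the zero sets of $S^nu$ in $I$ are eventually decreasing and have empty intersection. Hence $S^nu$ has no zero in $I$ for large $n$.

Suppose that $u$ does not tend to zero. By the Arzel\`a-Ascoli theorem, there are $n_j\to\infty$ such that $S^{n_j}u$ converges locally uniformly on $\R$ to a function $u^*\not\equiv0$. This limit is bounded, uniformly continuous, and blind on $\R$. It vanishes on $Z$ and, by the preceding observation, does not take both signs on any interval disjoint from $Z$. Let $\mathcal{M}$ be the set of limit points of $S^nu^*$ as $n\to\infty$. It is nonempty and compact, consists of slips that are blind on $\R$, and satisfies $S\mathcal{M}=\mathcal{M}$. Lemma~\ref{lem:nofade}, applied to $u^*$, shows that $0\notin\mathcal{M}$. This contradicts Lemma~\ref{lem:minimal}, and therefore $u\to0$.

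Finally, suppose that $Z_0$ is finite. Then $Z_n$ is eventually constant, so that, for large times, the zeros of $u$ are exactly the points of the discrete set $Z$. Lemma~\ref{lem:nofade} now applies to $u$ itself, and contradicts $u\to0$.
\end{proof}

\subsection{Parameter identifier}\label{sec:law}
The parameters are updated by batch least squares, in the spirit of \citet{BaLSI} and of moving horizon estimation. For a compact interval $I\subset[\tau,\infty)$, define
\begin{equation}\label{eq:J}
J_I(\vartheta)\triangleq\min\Bigl\{\int_I\norm{y-A_2x}^2\dif t\;\Big|\;\dot x=\bar A_1x-L_1y+G_1f^\vartheta\text{ on }I\Bigr\}.
\end{equation}
The minimization is a linear least-squares problem in the IC of $x$, and involves only known signals. Substituting $\tilde x=X-x$ gives
\begin{equation}\label{eq:N}
J_I(\vartheta)=\mathcal{N}_I(f^\theta-f^\vartheta)^2,\qquad
\mathcal{N}_I(\Delta)\triangleq\min\bigl\{\norm{A_2\tilde x}_{L^2(I)}\bigm|\dot{\tilde x}=\bar A_1\tilde x+G_1\Delta\bigr\}.
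\end{equation}
The functional $\mathcal{N}_I$ is a seminorm. Its square is a quadratic form that increases with $I$ and is superadditive over adjacent intervals. Since $\bar A_1$ is Hurwitz,
\begin{equation}\label{eq:Nbound}
\mathcal{N}_I(\Delta)\leq C|I|^{1/2}\sup_I\norm{\Delta},
\end{equation}
with $C$ independent of $I$. Under Assumption~\ref{ass:force}, $\mathcal{N}_I(\Delta)=0$ implies $\Delta=0$ on $I$ for continuous $\Delta$, because $\bar A_1\tilde x=A_1\tilde x$ whenever $A_2\tilde x=0$.

Let $\mathcal{P}$ be a box containing $\theta$. The choice $\mathcal{P}=\R^{n_z}$ is allowed, so no prior bounds are needed. Given a period $T_s>0$, set $t_k\triangleq\tau+kT_s$, $I_k\triangleq[\tau,t_k]$, and $\varepsilon_k\triangleq\eu^{-k^2}$ for $k\geq1$. The identifier selects any $\hat\theta^k\in\mathcal{P}$ with
\begin{equation}\label{eq:law}
J_{I_k}(\hat\theta^k)+\varepsilon_k\norm{\hat\theta^k}^2\leq\inf_{\vartheta\in\mathcal{P}}\bigl(J_{I_k}(\vartheta)+\varepsilon_k\norm{\vartheta}^2\bigr)+\varepsilon_k.
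\end{equation}
The estimate is $\hat\theta(t)\triangleq\hat\theta^k$ on $[t_k,t_{k+1})$, and an arbitrary constant in $\mathcal{P}$ before $t_1$. As usual, $\tilde\theta\triangleq\theta-\hat\theta$, $\hat\Theta\triangleq\diag\hat\theta$, and $\tilde\Theta\triangleq\diag\tilde\theta$.

The component $\theta_i$ is called \emph{identifiable} if $\vartheta_i=\theta_i$ for every $\vartheta\in\mathcal{P}$ at which all the $J_{I_k}$ vanish. Two classical facts about a compact box $\mathcal{B}$ turn identifiability into convergence. First, the ring of germs along $\mathcal{B}$ of real-analytic functions is Noetherian \citep{Frisch}. Second, if $\psi_1,\psi_2$ are real-analytic near $\mathcal{B}$, and every zero of $\psi_1$ in $\mathcal{B}$ is a zero of $\psi_2$, then $|\psi_2|^r\leq C|\psi_1|$ on $\mathcal{B}$ for some $r,C>0$. This is the {\L}ojasiewicz inequality \citep[Theorem~6.4]{BM}.

\begin{lemma}\label{lem:law}
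Under Assumption~\ref{ass:basic}, $\hat\theta$ is bounded. If $\theta_i$ is identifiable, then $|\tilde\theta_i(t)|\leq C\eu^{-ct^2}$, with constants that depend on the trajectory.
\end{lemma}
\begin{proof}
Taking $\vartheta=\theta$ in~\eqref{eq:law} gives $\norm{\hat\theta^k}\leq R$ and $J_{I_k}(\hat\theta^k)\leq R^2\varepsilon_k$, with $R^2\triangleq1+\norm{\theta}^2$. Let $\mathcal{B}\triangleq\mathcal{P}\cap[-R,R]^{n_z}$. Each $J_{I_k}$ is real-analytic, by Lemma~\ref{lem:transport} and~\eqref{eq:N}. The ideal that these functions generate along $\mathcal{B}$ is generated by those with $k\leq k_0$, for some $k_0$. Since $0\leq J_{I_k}\leq J_{I_{k+1}}$, every zero of $J_{I_{k_0}}$ in $\mathcal{B}$ is a zero of all the $J_{I_k}$, and hence of $\vartheta_i-\theta_i$. For $k\geq k_0$, the {\L}ojasiewicz inequality yields $|\hat\theta_i^k-\theta_i|^r\leq CJ_{I_{k_0}}(\hat\theta^k)\leq CR^2\eu^{-k^2}$.
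\end{proof}

\subsection{Adaptive observer}\label{sec:obs}
The state observer is that of \citet{Source}, now fed by~\eqref{eq:law}:
\begin{subequations}\label{eq:obs}
\begin{align}
\dot{\hat X}&=\bar A_1\hat X-L_1y+G_1\bigl[\mathscr{K}_1\hat z+\hat\Theta\Sigma(v)\mathscr{K}_2\hat z+h_1(v)\bigr],\\
\partial_t\hat z+\Lambda\partial_\xi\hat z&=\hat\Theta\Sigma(v)\hat z+Y_1,\qquad\hat z(0,t)=0.
\end{align}
\end{subequations}
This is a linear cascade with bounded, piecewise continuous coefficients, so it has a global mild solution for every IC in $\mathcal{X}$. Let $\tilde X\triangleq X-\hat X$ and $\tilde z\triangleq z-\hat z$. For $t\geq\tau$, Lemma~\ref{lem:transport} gives $\norm{\tilde z(\cdot,t)}_{W^{1,\infty}}\leq C\sup_{[t-\tau,t]}\norm{\tilde\Theta\Sigma(v)}$. The same bound then holds for the bracket in
\[
\dot{\tilde X}=\bar A_1\tilde X+G_1\bigl[\mathscr{K}_1\tilde z+\hat\Theta\Sigma(v)\mathscr{K}_2\tilde z+\tilde\Theta\Sigma(v)\mathscr{K}_2z\bigr].
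\]
Thus, under Assumption~\ref{ass:basic} alone, variation of constants yields
\begin{equation}\label{eq:err}
\norm{(\tilde X(t),\tilde z(\cdot,t))}_{\mathcal{W}}\leq C\eu^{-\sigma t}\norm{\tilde X(\tau)}+C\sup_{0\leq s\leq t}\eu^{-\sigma(t-s)}\norm{\tilde\Theta(s)\Sigma(v(s))},\qquad t\geq\tau.
\end{equation}
The main result can now be stated.

\begin{theorem}[Convergence from $Y_1$ alone]\label{thm:main}
Suppose that Assumptions~\ref{ass:basic}--\ref{ass:force} hold and that $U$ is uniformly continuous. Then, for all ICs in $\mathcal{X}$, the observer~\eqref{eq:law},~\eqref{eq:obs} has the following properties, with constants that may depend on the trajectory and on the ICs.
\begin{enumerate}
\item[(i)] With no excitation condition, $\hat\theta$ is bounded and $\norm{(\tilde X(t),\tilde z(\cdot,t))}_{\mathcal{W}}\to0$.
\item[(ii)] Suppose that $v_i$ does not tend to zero, or that $v_i$ has finitely many zeros (possibly none) in $[t_0-\tau_i,t_0]$ for some $t_0>\tau$. Then $|\tilde\theta_i(t)|\leq C\eu^{-ct^2}$.
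\item[(iii)] If the hypothesis of (ii) holds for every $i$, then $\norm{(\tilde X(t),\tilde z(\cdot,t))}_{\mathcal{W}}\leq C\eu^{-\sigma t}$ for $t\geq\tau$.
\end{enumerate}
\end{theorem}
\begin{proof}
By Assumption~\ref{ass:basic} and Lemma~\ref{lem:transport}, $\dot X$ is bounded on $[\tau,\infty)$. Hence $v$ is bounded and uniformly continuous.

Suppose that $\theta_i$ is not identifiable. Then all the $J_{I_k}$ vanish at some $\vartheta$ with $\vartheta_i\neq\theta_i$. By~\eqref{eq:N} and Assumption~\ref{ass:force}, $f^\vartheta=f^\theta$ on $[\tau,\infty)$, and by~\eqref{eq:divdiff} the slip $v_i$ is blind there. Theorem~\ref{thm:blind} shows that $v_i\to0$ and that $v_i$ has infinitely many zeros in $[t_0-\tau_i,t_0]$ for every $t_0>\tau$. The hypothesis of (ii) therefore implies identifiability, and (ii) follows from Lemma~\ref{lem:law}. Assertion (iii) follows from (ii) and~\eqref{eq:err}.

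For (i), the matrix $\tilde\Theta\Sigma(v)$ is diagonal, with entries $-\tilde\theta_i\rho_i(v_i)|\beta_i(v_i)|$, in which all factors are bounded. If $\theta_i$ is identifiable, then $\tilde\theta_i\to0$. Otherwise $\beta_i(v_i)\to0$, as just shown. Thus $\tilde\Theta\Sigma(v)\to0$, and~\eqref{eq:err} completes the proof.
\end{proof}

\begin{remark}[Comparison with the PE condition]\label{rem:pe}
The regressor of \citet{Source} is obtained by passing $\phi\triangleq-\Lambda\Sigma(v)\Lambda^{-1}Y_1$ through a stable first-order filter. Under Assumption~\ref{ass:dahl}, $v_i\to0$ implies $\phi_i\to0$, which excludes PE. Their PE condition therefore implies the hypothesis of (iii).

If their second measurement $Y_2=\dot Y_1-\Theta\phi$ is available, the known quantity
\[
\int_0^{t_k}\Bigl\lVert Y_1(t)-Y_1(0)-\int_0^t\bigl(Y_2+(\diag\vartheta)\phi\bigr)\dif s\Bigr\rVert^2\dif t
=\sum_i(\theta_i-\vartheta_i)^2\int_0^{t_k}\Bigl(\int_0^t\phi_i\dif s\Bigr)^2\dif t
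\]
may be added to $J_{I_k}$, and the proof of Lemma~\ref{lem:law} is unchanged. Then $\theta_i$ is identifiable whenever $\phi_i\not\equiv0$. If this holds for all $i$, as it does under PE, the conclusions of (ii) and (iii) follow for the whole class~\eqref{eq:sys} under Assumption~\ref{ass:basic} alone.
\end{remark}

Theorem~\ref{thm:blind} allows $\nu_1=\nu_2$, and so also excludes an infinitesimal loss of identifiability. For persistent slips, this leads to uniform estimates. Given $\bar v,T_0,\mu_0>0$ and a modulus of continuity, let $\mathcal{V}$ be the set of functions $v:[0,\infty)\to\R^{n_z}$ that admit this modulus and satisfy
\begin{equation}\label{eq:persistent}
\norm{v(t)}\leq\bar v,\qquad\int_t^{t+T_0}|v_i(s)|\dif s\geq\mu_0\qquad\text{for all }t\geq0\text{ and all }i.
\end{equation}
Two models of the form~\eqref{eq:sys} are called \emph{$\delta$-close} if they differ only in $\Sigma$, $h_2$, $K_1$, $K_2$, $K_3$, and by at most $\delta$, uniformly over $\norm{v}\leq\bar v$ and $\xi\in[0,1]$. This permits small damping terms, a regularized absolute value, weak coupling between the contacts, and a nearly exponential pressure. The observer is always built from the actual model.

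\begin{theorem}[Finite memory and robustness]\label{thm:robust}
Fix $\mathcal{V}$, a compact box $\mathcal{P}$, and a nominal model satisfying Assumptions~\ref{ass:dahl} and~\ref{ass:force}, with $\bar A_1$ Hurwitz. There exist $H,c,\delta>0$ such that the following holds for every model $\delta$-close to the nominal one, every $\theta\in\mathcal{P}$, and every trajectory satisfying Assumption~\ref{ass:basic} with $v\in\mathcal{V}$.
\begin{enumerate}
\item[(i)] $J_I(\vartheta)\geq c|I|\norm{\vartheta-\theta}^2$ for all $\vartheta\in\mathcal{P}$ and all compact intervals $I\subset[\tau,\infty)$ with $|I|\geq H$.
\item[(ii)] Let $I_k$ in~\eqref{eq:law} be replaced by $[\max\{\tau,t_k-H'\},t_k]$, where $H\leq H'\leq\infty$. Suppose that $h_2(v+d)$ is measured instead of $Y_1$, with $d$ continuous and $\sup\norm{d}\leq\bar d\leq1$. Then, for $t_k\geq\tau+H$ and $t\geq\tau$,
\[
\norm{\theta-\hat\theta^k}\leq C(\bar d+\sqrt{\varepsilon_k}),\qquad
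\norm{(\tilde X(t),\tilde z(\cdot,t))}_{\mathcal{W}}\leq C\bigl(1+\norm{\tilde X(\tau)}\bigr)\eu^{-\sigma t}+C\bar d,
\]
where $C$ does not depend on the trajectory, on $d$, or on $H'$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) Consider first the nominal model, and regard $f^\vartheta$ as a function of an arbitrary $v\in\mathcal{V}$. It is claimed that there are $H,c_0>0$ such that
\begin{equation}\label{eq:window}
\mathcal{N}_{[s,s+H]}(f^\theta-f^\vartheta)^2\geq c_0\norm{\vartheta-\theta}^2,\qquad s\geq\tau,\quad v\in\mathcal{V},\quad\theta,\vartheta\in\mathcal{P}.
\end{equation}
By Lemma~\ref{lem:transport} and the invariance of $\mathcal{V}$ under forward shifts, it suffices to treat $s=\tau$. If the claim fails, there are $v^n\in\mathcal{V}$ and $\theta^n\neq\vartheta^n$ in $\mathcal{P}$ such that $\mathcal{N}_{[\tau,\tau+n]}(\Delta^n)\to0$, where $\Delta^n\triangleq(f^{\theta^n}-f^{\vartheta^n})/\norm{\vartheta^n-\theta^n}$ is computed with $v^n$. Along a subsequence, $v^n\to v\in\mathcal{V}$ locally uniformly, $\theta^n\to\theta$, $\vartheta^n\to\vartheta$, and $(\vartheta^n-\theta^n)/\norm{\vartheta^n-\theta^n}\to\eta\neq0$. By~\eqref{eq:divdiff}, $\Delta^n\to\Delta$ locally uniformly, with $\Delta_i=p_i\lambda_i\eta_iD_i$. Here $D_i$ is the function $D$ associated with $v_i$ and with the pair $(\theta_i,\vartheta_i)$, whose entries may coincide. By~\eqref{eq:Nbound}, $\mathcal{N}_I(\Delta)=0$ for every compact interval $I\subset[\tau,\infty)$, so $\Delta=0$. For an index with $\eta_i\neq0$, the slip $v_i$ is then blind, and tends to zero by Theorem~\ref{thm:blind}. This contradicts~\eqref{eq:persistent} and proves~\eqref{eq:window}.

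Consider next a $\delta$-close model, with $\delta\leq1$. For the same $v\in\mathcal{V}$, the difference between its force $f^\vartheta(t)$ and the nominal one is entire in $\vartheta$. By Lemma~\ref{lem:transport}, it is bounded by $C\delta$ on a fixed complex neighborhood of $\mathcal{P}$, uniformly in $v$ and $t\geq\tau$. By Cauchy's estimates and the convexity of $\mathcal{P}$, its Lipschitz constant on $\mathcal{P}$ is at most $C\delta$. Hence $f^\theta-f^\vartheta$ changes by at most $C\delta\norm{\vartheta-\theta}$. In view of~\eqref{eq:Nbound}, inequality~\eqref{eq:window} remains true with $c_0/4$ if $\delta$ is small. Finally, an interval with $|I|\geq H$ contains at least $|I|/(2H)$ adjacent intervals of length $H$, and superadditivity gives (i).

(ii) Let $J_I^d$ be the cost computed from the noisy data. By Lemma~\ref{lem:transport} and local Lipschitz continuity, the noise changes $y$ and $f^\vartheta$ by at most $C\bar d$, uniformly in $t\geq\tau$ and $\vartheta\in\mathcal{P}$. Since $\bar A_1$ is Hurwitz, the residual in~\eqref{eq:J} changes by at most $C\bar d$ for each IC of $x$. Therefore $|(J_I^d)^{1/2}-J_I^{1/2}|\leq C\bar d|I|^{1/2}$ on $\mathcal{P}$. Combining this with (i),~\eqref{eq:law}, and $J_{I_k}(\theta)=0$ gives
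\begin{align*}
(c|I_k|)^{1/2}\norm{\hat\theta^k-\theta}&\leq J_{I_k}^d(\hat\theta^k)^{1/2}+C\bar d|I_k|^{1/2}\\
&\leq J_{I_k}^d(\theta)^{1/2}+C\sqrt{\varepsilon_k}+C\bar d|I_k|^{1/2}\leq C\sqrt{\varepsilon_k}+C\bar d|I_k|^{1/2}.
\end{align*}
As $|I_k|\geq H$, the first estimate follows. By Lemma~\ref{lem:transport} again, the noise adds at most $C\bar d$ to the right-hand side of~\eqref{eq:err}, which gives the second.
\end{proof}

\section{Application to lateral vehicle dynamics}
The example of \citet{Source} is a single-track vehicle traveling at constant speed $v_x$. The state $X$ collects the lateral velocity and the yaw rate, and $U$ the two steering angles. With mass $m$, yaw inertia $I_z$, and axle distances $l_1,l_2$, the matrices are $G_2=-v_xI_2$ and
\[
A_1=\begin{bmatrix}0&-v_x\\0&0\end{bmatrix},\qquad
A_2=\begin{bmatrix}1&l_1\\1&-l_2\end{bmatrix},\qquad
G_1=-\begin{bmatrix}1/m&1/m\\l_1/I_z&-l_2/I_z\end{bmatrix}.
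\]
The tires follow the Dahl model, with $h_1=0$, $h_2(v)=2v$, $K_2=K_3=0$, and $\Sigma(v)=-\diag\{\sigma_i|v_i|/\mu_i(v_i)\}$. Here $\sigma_i>0$ is a micro-stiffness and $\mu_i>0$ a nominal friction curve. The kernel $K_1$ is diagonal, with positive, exponentially decreasing entries.

Assumption~\ref{ass:dahl} thus holds with $\beta_i(s)=2s$ and $\rho_i=\sigma_i/(2\mu_i)$. Moreover, $\det A_2=-(l_1+l_2)$ and $\det G_1=-(l_1+l_2)/(mI_z)$, so detectability and Assumption~\ref{ass:force} hold for all physical parameter values. Theorem~\ref{thm:main} therefore applies to every bounded motion with bounded, rate-limited steering. Since $A_2$ is invertible, the rate $\sigma$ in (iii) may be assigned freely, and $Y_1$ may be replaced by measurements of the lateral velocity and the yaw rate.

In that example, $v_x=20\ \mathrm{m\,s^{-1}}$ and the contact patches are $0.11$ and $0.09$~m long, so $\tau_1=5.5$~ms and $\tau_2=4.5$~ms. With exact data, both friction estimates converge as soon as each slip is free of zeros on a single closed interval of $5.5$~ms that starts after $t=0$. No PE test is needed. Steady cornering with nonzero slips also satisfies~\eqref{eq:persistent}, and is covered by Theorem~\ref{thm:robust}.

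\section{Conclusions}
For undamped Dahl-type contacts with exponential pressure and observable forces, the slip alone was shown to suffice for adaptive state estimation. Under detectability, the state error tends to zero along every bounded trajectory with uniformly continuous input. Each friction coefficient is also recovered, unless its slip fades while vanishing infinitely often in every contact time. Some exception is unavoidable, since $\theta_i$ drops out of the equations when $v_i\equiv0$. Whether a nonzero slip of this kind can actually be blind is left open, as is the case of pressures far from exponential. The horizon and the constants in Theorem~\ref{thm:robust} come from compactness and are not explicit, and the numerical cost of~\eqref{eq:law} has not been assessed.

\appendix

\section{Proof of Lemma~\ref{lem:transport}}\label{app:transport}
For $p>0$, equip $L^2$ with the norm $(\int_0^1\eu^{-2p\xi}\norm{\zeta(\xi)}^2\dif\xi)^{1/2}$. The transport semigroup then has norm at most $\eu^{-pt/\tau}$, and multiplication by $M(t)$ has norm $\norm{M(t)}$. By Gr\"onwall's inequality, the difference $\bar z$ of two solutions with the same $(M,h)$ satisfies, in the unweighted norm,
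\[
\norm{\bar z(\cdot,t)}_{L^2}\leq\eu^{p(1-t/\tau)}\exp\Bigl(\int_0^t\norm{M(s)}\dif s\Bigr)\norm{\bar z(\cdot,0)}_{L^2}.
\]
Letting $p\to\infty$ gives $\bar z(\cdot,t)=0$ for $t>\tau$, and by continuity for $t=\tau$.

The IC may thus be taken to be zero, and $M$, $h$ extended by zero to negative times. Let $\zeta$ solve $\partial_t\zeta+\Lambda\partial_\xi\zeta=M\zeta$, $\Lambda\zeta(0,t)=h(t)$, with zero IC. Integration in $\xi$ shows that $z(\xi,t)=\int_0^\xi\zeta(\xi',t)\dif\xi'$. Along characteristics,
\[
\zeta_i(\xi,t)=\tau_ih^{(i)}(t-\tau_i\xi)+\tau_i\int_0^\xi(M\zeta)_i\bigl(\xi',t-\tau_i(\xi-\xi')\bigr)\dif\xi',
\]
where $h^{(i)}$ is the $i$th component of $h$. This is a Volterra equation in $\xi$. The $k$th term of its Picard series is $k$-linear in $M$ and linear in $h$, commutes with time shifts, and involves only values on $[t-\tau,t]$. With the maximum norm on vectors and the induced norm on matrices, its norm as a multilinear map is at most $\tau^{k+1}/k!$. Summing the series proves all the assertions.\qed

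\section{Proof of Lemma~\ref{lem:nofade}}\label{app:nofade}
Choose $s_0\geq T$ with $u(s_0)\neq0$. By Lemma~\ref{lem:zeros}(i), $u(s_0+n\ell)\neq0$ for all $n\geq0$. Fix $t_*\in Z$ with $t_*>\max\{s_0,T'\}$. Then $u$ does not vanish identically on any closed interval of length $\ell$ in $[t_*,\infty)$. Let $V$ be a primitive of $b$, and set
\[
\Omega_n\triangleq[t_*+n\ell,t_*+(n+1)\ell],\qquad
\omega_n\triangleq\max_{\Omega_n}V-\min_{\Omega_n}V>0,\qquad
m_n\triangleq\int_{\Omega_n\cup\Omega_{n+1}}a(s)\dif s.
\]
Choose $x_0>0$ such that $g'>0$ on $[0,x_0]$.

Suppose first that $m_n\leq x_0$. The endpoints of $\Omega_n$ belong to $Z$, and $V$ is monotone on each component of $\Omega_n\setminus Z$. Hence the maximum of $V$ on $\Omega_n$ is attained at some $t_0\in Z$. Since $u(t_0+\ell)=0$, Lemma~\ref{lem:zeros}(i) and integration by parts give
\[
0=E(t_0+\ell)=\int_{t_0}^{t_0+\ell}g'\bigl(\alpha(t_0+\ell,s)\bigr)a(s)\bigl(V(s)-V(t_0)\bigr)\dif s.
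\]
If $\max_{\Omega_{n+1}}V\leq V(t_0)$, the integrand is nonpositive, and therefore zero. Then $b\,(V-V(t_0))=0$ on $[t_0,t_0+\ell]$, so $(V-V(t_0))^2$ is constant and $u=0$ on this interval, which is impossible. Thus $\max_{\Omega_{n+1}}V>\max_{\Omega_n}V$. The same argument gives $\min_{\Omega_{n+1}}V<\min_{\Omega_n}V$, so that $\omega_{n+1}>\omega_n$.

Next, there is $c>0$ such that $\omega_{n+1}\geq c$ whenever $m_n>x_0$. Otherwise, there are $n_j\to\infty$ with $m_{n_j}>x_0$ and $\omega_{n_j+1}\to0$. A subsequence of $S^{n_j}u$ converges locally uniformly to a slip that is blind on $\R$ and vanishes on $\Omega_1$. By Lemma~\ref{lem:zeros}(i), it also vanishes on $\Omega_0$. Hence $m_{n_j}\to0$ along the subsequence, a contradiction.

In both cases $\omega_{n+1}\geq\min\{\omega_n,c\}$. Consequently, $\int_{\Omega_n}|b|\dif s\geq\omega_n\geq\min\{\omega_0,c\}$ for all $n$. Since $[t,t+2\ell]$ contains some $\Omega_n$ whenever $t\geq t_*$, the result follows.\qed

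\section{Proof of Lemma~\ref{lem:minimal}}\label{app:minimal}
Suppose that $0\notin\mathcal{M}$. By Zorn's lemma, $\mathcal{M}$ may be assumed minimal among the nonempty compact sets with $S\mathcal{M}=\mathcal{M}$. For each $u\in\mathcal{M}$, the limit points of $S^{-n}u$ as $n\to\infty$ form such a set, and therefore fill $\mathcal{M}$. By compactness and invariance, the elements of $\mathcal{M}$ are uniformly bounded on $\R$. Hence $F$, $\dot F$, $w$, $E$, and $\gamma$ are uniformly bounded, and $c|b|\leq a\leq C|b|$.

\medskip\noindent\emph{Step 1: all elements have the same $\ell$-periodic zero set.}
If $u\in\mathcal{M}$ and $u(t)=0$, then $(S^{-n}u)(t)=0$ for all $n\geq0$, by Lemma~\ref{lem:zeros}(i). Thus every element of $\mathcal{M}$ vanishes at $t$. The common zero set $Z$ is $\ell$-periodic because $Su\in\mathcal{M}$. It is nonempty by Lemma~\ref{lem:zeros}(ii), and $Z\neq\R$. In particular, $\gamma>0$ everywhere.

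\medskip\noindent\emph{Step 2: all elements have the same $\ell$-periodic sign.}
Let $u\in\mathcal{M}$, and let $I$ be a component of $\R\setminus Z$. This is a bounded interval on which neither $b$ nor $b_\ell$ vanishes. Suppose that their signs differ. Equations~\eqref{eq:odes} and~\eqref{eq:key} are unchanged when $b$, $b_\ell$, $F$, $w$, $D$, $E$ all change sign with $a$ fixed, so it may be assumed that $b>0>b_\ell$ on $I$. By~\eqref{eq:F},~\eqref{eq:E}, and~\eqref{eq:key}, the $C^1$ function $N\triangleq EF=aF^2/q$ satisfies
\[
\dot N+\bigl(\kappa+(\nu_1+\nu_2)a\bigr)N=F\Bigl(\frac{\Pi(0)}{q}ab-\gamma b_\ell\Bigr),
\]
because the terms $awF$ and $-qwE$ cancel. The factor multiplying $F$ is positive on $I$. On any component of $\{t\in I\mid F(t)\neq0\}$, the product of $N$ with a positive integrating factor would be strictly monotone, and yet vanish at both endpoints. Hence $F=0$ on $I$, and so $E=0$ on $I$. Now~\eqref{eq:F} gives $qw=\Pi(0)b>0$, whereas~\eqref{eq:E} gives $aw=\gamma b_\ell<0$. This contradiction shows that the sign of $u$ is $\ell$-periodic. Every other element is a limit of shifts $S^{-n}u$ and has the same zeros, so it has the same sign.

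\medskip\noindent\emph{Step 3: the force does not vanish where the slip ceases to be negative.}
By Lemma~\ref{lem:zeros}(ii) and Step~2, there are $s_1<s_2$ with $u(s_1)<0<u(s_2)$. Define
\[
t_-\triangleq\sup\{t<s_2\mid u(t)<0\},\qquad t_+\triangleq\inf\{t>t_-\mid u(t)>0\}.
\]
These instants are the same for all $u\in\mathcal{M}$, and $t_-\leq t_+<s_2$. Moreover, $b=b_\ell=0$ on $[t_-,t_+]$, and $b,b_\ell\geq0$ on $[t_+,s_2]$. Points where $u<0$ accumulate at $t_-$ from the left, and $B(t)\triangleq\int_{t_+}^tb(s)\dif s$ is positive and nondecreasing on $(t_+,s_2]$. Suppose that $F(t_-)=0$ for some $u\in\mathcal{M}$.

If $w(t_-)>0$, then $\dot F(t_-)<0$ by~\eqref{eq:F}, so $F$ and $w$ are positive on some interval $(t_--\epsilon,t_-)$. Pick $s$ in this interval with $u(s)<0$, and let $s'\in(s,t_-]$ be the next zero of $u$. Then $E(s)>0$ by~\eqref{eq:key}. On $[s,s']$, Step~2 gives $b_\ell\leq0$, and so $\dot E+\nu_1aE=aw-\gamma b_\ell\geq0$. Hence $E(s')>0$, contradicting Lemma~\ref{lem:zeros}(i).

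If $w(t_-)\leq0$, then $w$ is constant on $[t_-,t_+]$, and $\dot F+\kappa F=-qw\geq0$ there. Thus $w(t_+)\leq0$, $F(t_+)\geq0$, and $E(t_+)=0$. On $[t_+,s_2]$, the integrating factors of~\eqref{eq:w},~\eqref{eq:F}, and~\eqref{eq:E} lie between positive constants. Integrating these equations in turn gives
\[
w(t)\leq CB(t),\qquad F(t)\geq\bigl(c-C(t-t_+)\bigr)B(t),\qquad E(t)\leq CB(t)\int_{t_+}^ta(s)\dif s.
\]
Inserting the last two bounds into~\eqref{eq:key} and dividing by $B(t)$ yields $a(t)\leq C\int_{t_+}^ta(s)\dif s$ on a right neighborhood of $t_+$. By Gr\"onwall's inequality, $a=0$ there, contradicting $B>0$.

It follows that $F(t_-)\neq0$ for every $u\in\mathcal{M}$.

\medskip\noindent\emph{Step 4: contraction.}
The value $F(t_-)$ depends continuously on $u$, the set $\mathcal{M}$ is compact, and $\dot F$ is uniformly bounded. Hence there are $c,\epsilon_0>0$ such that $|F|\geq c$ on $[t_--\epsilon_0,t_-]$ for all $u\in\mathcal{M}$. For $0<\epsilon\leq\epsilon_0$, let
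\[
Q_\epsilon\triangleq\sup\bigl\{|b(t)|\bigm|u\in\mathcal{M},\ t\in[t_--\epsilon,t_-]\bigr\}.
\]
This number is positive, by the definition of $t_-$. Since $S^{-1}u\in\mathcal{M}$, it also bounds $|b_\ell|$ on $[t_--\epsilon,t_-]$. On this interval,~\eqref{eq:E} therefore gives $|\dot E|\leq CQ_\epsilon$. As $E(t_-)=0$,~\eqref{eq:key} implies
\[
|b|\leq Ca\leq C|E|\leq C\epsilon Q_\epsilon,
\]
with $C$ independent of $u$ and $\epsilon$. Thus $Q_\epsilon\leq C\epsilon Q_\epsilon$, which is false for small $\epsilon$. Therefore $0\in\mathcal{M}$.\qed

\end{document}
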